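# Causal Direction from Learning Time: Independent Mechanisms Make the Causal Order Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is it easier to learn from cause to effect than from effect to cause? Earlier work gives examples in which it is. We prove a general law. Let a vector $X$ cause a finitely quantized vector $Y$. Suppose the mechanisms of the coordinates of $Y$ are drawn from priors that can be simulated, independently of each other and of the law of $X$. Then *every* algorithm that learns a likelihood for $(X,Y)$, in any order, can be converted into one that learns in the order $X\to Y$. The new learner uses the same data, reaches the same log loss up to any $\delta>0$, and has polynomial overhead. No additivity, injectivity, smoothness or hardness assumption is needed. The reverse order has no such guarantee, and superpolynomial gaps in favor of the causal order exist exactly when one-way functions do. The law extends to graphs of bounded depth. At arbitrary depth $L$, polynomial overhead costs a factor $L$ in excess loss, which is optimal up to logarithms for black-box conversions.

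## 1 Introduction

Hand the same data to two learners. The first must describe $X$, then $Y$ given $X$. The second must describe $Y$, then $X$ given $Y$. With unlimited computation they tie, since both describe the same joint distribution. With limited computation one may finish long before the other. Does the winner tell us which variable is the cause?

Some cases suggest that it does. Multiplying two primes is easy, and recovering them appears to be hard. Tamim [1] proposed turning such gaps into a criterion, *Causal Computational Asymmetry* (CCA), which declares the faster direction causal. A criterion, however, needs a guarantee that the *wrong* direction does not win. Here there is a real obstacle. A machine that decrypts its input is a causal mechanism, and its easy direction runs from effect to cause.

The output bits of that machine share a secret key. We show that this kind of sharing is the obstacle, and that the usual principle of independent mechanisms removes it.

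> **The Central Idea.** Under independent mechanisms, a learner can attach simulated effects to real causes, and the result is distributed exactly like real data. It can therefore experiment on any competing learner and extract that learner's knowledge in causal order.

### 1.1 Contributions

1. **The asymmetry theorem** (Theorem 1). For a cause–effect pair of any dimension, and for any graph of bounded depth, the causal order matches every learner at every loss threshold, with polynomial overhead. This yields a test of causal direction with a proved error bound.
2. **Strictness** (Theorem 2). The reverse order can be superpolynomially slower if and only if one-way functions exist. This part adapts standard cryptographic arguments.
3. **Arbitrary depth** (Theorems 3 and 4). We give a tradeoff between overhead and loss, a version that needs no prior, and a lower bound.
4. **Boundary conditions** (§4.5). We show where the law stops applying.

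### 1.2 Organization

§2 reviews earlier work and §3 sets up the problem. §4 proves the main theorem from three lemmas. §5 proves the supporting theorems. §6 discusses scope and limitations.

## 2 Background and Related Work

### 2.1 Independent Mechanisms

Bayesian causal learning commonly gives the mechanisms of different variables independent priors [2]. Janzing and Schölkopf [3] give an algorithmic form of this principle, in which running time plays no role. They name a resource-bounded theory of causal inference as a challenge for the future [3, §4.2]. Additive noise methods [4] take a different route and restrict the form of the mechanism.

### 2.2 Speed as a Causal Signal

Janzing [5] argued that the causal conditionals of a noisy circuit are easy to compute while the anticausal ones are hard. Bengio et al. [6] proposed using the speed of adaptation after a distribution shift. Le Priol et al. [7] analyzed this in parametric models and found that the outcome depends on the intervention. Tamim [1] compares the training times of two regressions.

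### 2.3 Computational Arrows of Time

Usable information is asymmetric for bounded observers [8], and language models learn text slightly better forward than backward [9]. Finzi et al. [10] prove a gap between two factorizations, assuming one-way permutations. Mazor, Morgan and Pass [11] relate next-token prediction to monotone compression. They show that general compression is more powerful if one-way functions exist.

### 2.4 The Position of This Work

These separations show that order can matter. They do not show that any particular order is always competitive. To our knowledge, Theorem 1 is the first such guarantee for the causal order against arbitrary learners.

Our main tool combines a hybrid argument with boosting. It descends from the hard-core lemma [12, 13] and from its regularity and log-loss forms [14, 15]; see [16] for a recent use in next-token prediction. The new points are the use of causal independence to simulate the hybrids, and an update that preserves the whole likelihood. The lower bound is close in spirit to Stockmeyer's bounds on estimating the size of a tree [17].

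## 3 The Framework

### 3.1 Why Racing Two Regressions Is Not Enough

The argument in [1] relies on the claim that the standardized reverse regression has the higher loss floor. This claim is false. Take $X$ Laplace with mean $0$ and variance $1$, take $\xi\sim\mathcal N(0,1)$ independent of $X$, and let $Y=X+a\sin X+\xi$.

At $a=0$ the forward floor is $1/2$. The best linear reverse predictor also has error $1/2$. Under Gaussian noise, $E[X\mid Y]$ is linear only for Gaussian $X$, so some bounded Lipschitz reverse predictor does strictly better. By continuity the reverse floor stays lower for small $a>0$, where the mechanism is nonlinear, injective and Lipschitz.

There is a second problem. Let $Y$ consist of a copy of $X$ followed by hard-to-learn functions of $X$. The reverse regression is then trivial, because all the difficulty sits in the law of $Y$, which it never has to learn.

We therefore race *complete factorizations* under log loss. Both sides then have the same floor and must explain the same data.

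### 3.2 Notation and Assumptions

Logarithms are natural. There are $n$ variables $V=(V_1,\dots,V_n)$, each with $K\ge2$ possible values. They are listed in blocks: a possibly empty *source* $B_0$, followed by nonempty *layers* $B_1,\dots,B_L$. We write $V^\ell$ for the variables in $B_0\cup\dots\cup B_\ell$, and $V_{<j}$ for those before $V_j$.

Given parameters $\theta$, one row of data is generated by
$$V^0\sim p_{\theta_0},\qquad V_j=F_j(\theta_j,V^{\ell-1},\xi_j)\quad(j\in B_\ell,\ \ell\ge1),$$
with noises $\xi_j$ independent of each other and of $V^0$. The source law is arbitrary and may contain hidden confounding. The parent set of $V_j$ may be an unknown part of $\theta_j$.

The training table $D$ consists of $N$ rows, and $V$ denotes one more row. All rows are independent given $\theta$. We write $D^\ell$ for the columns of $D$ in $B_0\cup\dots\cup B_\ell$.

**Assumption A1 (Independent mechanisms).** The parameters $\theta_0$ and $\theta_j$, $j\notin B_0$, are mutually independent.

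**Assumption A2 (Simulator).** For $j\notin B_0$ we can draw a fresh parameter from the prior of $\theta_j$ and run $F_j$ with it. Doing this for all such $j$ on $N+1$ rows costs at most $S$, where $S\ge n(N+1)$.

The bivariate problem is the case $L=1$, with $B_0=X$ and $B_1=Y$. It includes $Y_i=f_i(X)+\xi_i$, rounded to $K$ levels, where the $f_i$ are independent random networks.

### 3.3 Learners

**Definition.** A *learner* is a randomized algorithm that maps $(D,v)$ to a number $Q(v\mid D)\ge0$, with $\sum_vE\,Q(v\mid D)\le1$ for every $D$. Its *cost* counts both training and one evaluation. Its *loss* and *excess loss* are
$$\mathcal L(Q)=E[-\log Q(V\mid D)],\qquad \mathcal E(Q)=\mathcal L(Q)-H(V\mid\theta).$$

Jensen's inequality gives $\mathcal E(Q)\ge0$. The definition covers autoregressive networks in any order, latent-variable models scored by importance weights, and prefix codes. The training method is arbitrary.

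**Definition.** A learner is *causal* if it has the form
$$R(v\mid D)=R_0(v^0\mid D)\prod_{j\notin B_0}r_j(v_j\mid v_{<j},D).$$
Here $R_0$ is a learner for the source, equal to $1$ if the source is empty. Each $r_j(\cdot\mid v_{<j},D)$ is a probability vector once the random seeds are fixed. Each factor is computed from its own arguments and the seeds. In the bivariate problem we call such a learner *forward*. A *reverse* learner has the same form with $X$ and $Y$ exchanged.

Arithmetic operations and random draws have unit cost. At fixed depth our constructions need only rational numbers of polynomial length. In the cryptographic statements, polynomial time has its usual meaning.

## 4 Causal Computational Asymmetry

### 4.1 Intuition Before the Math

Suppose $Q$ has learned the joint law and we want to predict one effect coordinate from the cause. Keep the real cause and that one real column. Replace every other effect column by a simulated one. By A1 the new table is distributed like a real table, so $Q$ works just as well on it. We can now ask $Q$ which value of our coordinate it prefers.

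One such question may reveal little, since the advantage of $Q$ can be spread over many coordinates. Lemma 1 accumulates the answers until no advantage remains. Lemma 2 uses this to remove a whole layer. Lemma 3 deals with the source.

### 4.2 The Three Lemmas

**Lemma 1 (Matching a joint score).** *Let $(Z_i,Y_i)$, $i\le m$, be independent pairs that we can sample, with each $Y_i$ taking $K$ values. Let $F(z,y)>0$ be computed by a randomized algorithm, and let $0<\alpha<1$. There is a randomized procedure producing a positive product rule $r(y\mid z)=\prod_ir_i(y_i\mid z_i)$ with the following property. For fresh $(Z,Y)$ and $Y'\sim r(\cdot\mid Z)$, put*
$$W=\frac{F(Z,Y)}{r(Y\mid Z)},\qquad W'=\frac{F(Z,Y')}{r(Y'\mid Z)}.$$
*Then $P(W>u)\le P(W'>u)+\alpha$ for all $u$, where the probabilities include the choice of $r$. Producing and evaluating $r$ takes $(2mK/\alpha)^{O(1)}$ samples, calls to $F$ and operations.*

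*Why this matters.* Relative to $r$, the score $F$ rates the true labels hardly higher than labels drawn from $r$.

*Proof.* For a fixed rule $r$, let $G(r,u)=P(W>u)-P(W'>u)$. Put
$$\beta=\log(1+\alpha/m),\qquad J=\lceil 8m^2\alpha^{-2}\log K\rceil.$$
Start from the uniform rule $r^1$. Round $t=1,\dots,J$ has three steps.

*Step 1 (Choose a threshold).* Draw $s=\lceil101/\alpha^2\rceil$ copies of $W$ and of $W'$ under $r^t$. Let $u_t$ maximize the empirical version of $G(r^t,\cdot)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], an empirical distribution function has uniform error above $x$ with probability at most $2e^{-2sx^2}$. Its expected uniform error is thus at most $\sqrt{\pi/(2s)}\le\alpha/8$. Hence
$$E\,G(r^t,u_t)\ge E\sup_uG(r^t,u)-\alpha/2.\tag{1}$$

*Step 2 (Freeze a sample).* Draw and store one fresh triple $(Z,Y,Y')$ under $r^t$, and one seed for $F$. Let $g_i(z,v)\in\{0,1\}$ indicate whether $F/r^t$, with that seed, exceeds $u_t$ at the point
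$$(Z_1,\dots,Z_{i-1},z,Z_{i+1},\dots,Z_m;\ \ Y_1,\dots,Y_{i-1},v,Y'_{i+1},\dots,Y'_m).$$

*Step 3 (Update).* Set $r_i^{t+1}(v\mid z)\propto r_i^t(v\mid z)\,e^{\beta g_i(z,v)}$ for every $i$.

To analyze the rounds, let $\Phi(r)=\sum_iE[-\log r_i(\tilde Y_i\mid\tilde Z_i)]$, where tildes denote a fresh sample. Then $\Phi\ge0$ and $\Phi(r^1)=m\log K$. Hoeffding's lemma bounds the logarithm of the normalizer in Step 3 and gives
$$\Phi(r^{t+1})-\Phi(r^t)\le-\beta\sum_iE\big[g_i(\tilde Z_i,\tilde Y_i)-g_i(\tilde Z_i,\tilde Y_i')\big]+\frac{m\beta^2}8,$$
with $\tilde Y_i'\sim r_i^t(\cdot\mid\tilde Z_i)$.

Now average over the frozen sample. Since the pairs are independent, $E\,g_i(\tilde Z_i,\tilde Y_i)$ becomes the probability that $F/r^t>u_t$ when the first $i$ labels are true and the rest are drawn from $r^t$. Likewise $E\,g_i(\tilde Z_i,\tilde Y_i')$ becomes the same probability with $i-1$ true labels. The sum therefore telescopes to $G(r^t,u_t)$. Summing over $t$ and using $\alpha/(2m)\le\beta\le\alpha/m$,
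$$\frac1J\sum_tE\,G(r^t,u_t)\le\frac{m\log K}{\beta J}+\frac{m\beta}8\le\frac{3\alpha}8.$$
Output $r^t$ for a uniformly random $t\le J$. By (1), it has the required property.

Finally, each round stores the values of the factors of $r^t$ at its frozen sample. We can then evaluate $r_i^t(\cdot\mid z)$ at a new $z$ by replaying the earlier rounds in order, with $K$ calls to $F$ per round. The total cost is polynomial. ∎

**Lemma 2 (Removing a layer).** *Assume A1 and A2. Let $Q_\ell$ be a positive learner for $V^\ell$ from $D^\ell$, of cost at most $T$, where $T\ge S$. There are a positive learner $Q_{\ell-1}$ for $V^{\ell-1}$ from $D^{\ell-1}$, and positive conditionals $r_j(\cdot\mid v^{\ell-1},D^\ell)$ for $j\in B_\ell$, all of cost $(2nK/\alpha)^{O(1)}T$, with the following property. Put $\rho_\ell=\prod_{j\in B_\ell}r_j(V_j\mid V^{\ell-1},D^\ell)$, and give $Q_\ell$, $\rho_\ell$ and $Q_{\ell-1}$ independent seeds. Conditionally on $(D^{\ell-1},V^{\ell-1})$, for all $u$,*
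$$P\big(Q_\ell(V^\ell\mid D^\ell)/\rho_\ell>u\big)\le P\big(Q_{\ell-1}(V^{\ell-1}\mid D^{\ell-1})>u\big)+\alpha.$$

*Why this matters.* This is the only place in the main proof where causality enters. A last layer of effects can be resimulated. A layer of causes in general cannot.

*Proof.* Fix $(D^{\ell-1},v^{\ell-1})$. For $j\in B_\ell$ let $Z_j$ be column $j$ of $D$, and let $Y_j=V_j$. By A1, these pairs are conditionally independent, and each $\theta_j$ still has its prior law. By A2 we can sample them. Apply Lemma 1 to
$$F(z,y)=Q_\ell(v^{\ell-1},y\mid D^{\ell-1},z).$$
Evaluating the resulting rule on the real columns gives the $r_j$.

Define $Q_{\ell-1}(v^{\ell-1}\mid D^{\ell-1})$ to be one draw of $W'$, using an independent run of the procedure and simulated columns $Z$. The stated inequality is then exactly Lemma 1. Also,
$$E\,Q_{\ell-1}(v^{\ell-1}\mid D^{\ell-1})=E\sum_yQ_\ell(v^{\ell-1},y\mid D^{\ell-1},Z).$$
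The law of $Z$ does not depend on $v^{\ell-1}$. Summing over $v^{\ell-1}$ therefore gives at most $1$, so $Q_{\ell-1}$ is a learner. ∎

**Lemma 3 (Averaging).** *If $W_0,\dots,W_h$ are independent, identically distributed and positive, and $\bar W$ is the mean of $W_1,\dots,W_h$, then $E\min(W_0/\bar W,M)\le1+M/h$ for every $M>0$.*

*Why this matters.* The learner left over for the source may be very noisy. Averaging controls this without any bound on its variance.

*Proof.* Let $a=W_0/\bar W$ and $b=ha/(h+a)=hW_0/(W_0+\dots+W_h)$. By symmetry, $Eb\le1$. Checking the cases $a\le M$ and $a>M$ gives $\min(a,M)\le(1+M/h)\,b$. ∎

### 4.3 The Asymmetry Theorem

**Theorem 1 (The causal order matches every learner).** *There is an absolute constant $C$ such that the following holds under A1 and A2. Any learner $Q$ of cost $T$ can be converted, for any $0<\delta<1$, into a causal learner $R$ that uses the same table, has cost at most $(2nK/\delta)^{CL}(T+S)$, and satisfies:*

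*(a) $\mathcal L(R)\le\mathcal L(Q)+\delta$;*

*(b) $P\big(Q(V\mid D)\ge u\,R(V\mid D)\big)\le(1+\delta)/u$ for $1\le u\le1/\delta$.*

*Proof.* Put
$$\gamma=\frac\delta{10},\qquad A=(n+1)\log\frac{(n+1)K}\gamma,\qquad M=\Big\lceil\frac{4A+2}\delta\Big\rceil,\qquad\alpha=\frac\gamma{LM}.$$

*Step 1 (Remove the layers).* Start from the positive learner $Q_L=(1-\gamma)Q+\gamma K^{-n}$. Apply Lemma 2 for $\ell=L,\dots,1$. Each application multiplies the cost by $(2nK/\delta)^{O(1)}$. Let $R_0$ be the mean of $\lceil M/\gamma\rceil$ independent runs of $Q_0$, or $1$ if the source is empty. With independent seeds, define
$$\Lambda_\ell=\frac{Q_\ell(V^\ell\mid D^\ell)}{R_0\,\rho_1\cdots\rho_\ell}.$$

The product $R_0\rho_1\cdots\rho_{\ell-1}$ depends only on $(D^{\ell-1},V^{\ell-1})$ and its own seeds. Conditioning on these, Lemma 2 gives $P(\Lambda_\ell>u)\le P(\Lambda_{\ell-1}>u)+\alpha$ for all $u$. Lemma 3 gives $E\min(\Lambda_0,M)\le1+\gamma$; for an empty source this follows from $EQ_0\le1$. Integrating the tail bounds over $0\le u\le M$,
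$$E\min(\Lambda_L,M)\le1+\gamma+LM\alpha=1+2\gamma.$$

*Step 2 (Smooth).* Mix $R_0$ and each $r_j$ with the uniform distribution, giving the latter weight $\gamma/(n+1)$. Let $R$ be the product of the smoothed factors. It is causal, $R\ge e^{-A}$, and $R(V\mid D)\ge(1-\gamma)R_0\rho_1\cdots\rho_L$. So $\Lambda=Q(V\mid D)/R(V\mid D)$ satisfies
$$E\min(\Lambda,M)\le\frac{1+2\gamma}{(1-\gamma)^2}\le1+\frac\delta2.\tag{2}$$
Since $M\ge1/\delta$, Markov's inequality gives (b).

*Step 3 (Bound the loss).* We have $\log Q\le\log M+Q/M$ and $-\log R\le A$. Therefore
$$\log\Lambda\le\log\min(\Lambda,M)+\mathbf 1\{\Lambda>M\}\,\big(A+Q(V\mid D)/M\big).$$
By (2) and Jensen's inequality, the first term has mean at most $\delta/2$. Since $P(\Lambda>M)\le2/M$ and $E\,Q(V\mid D)\le1$, the second has mean at most $(2A+1)/M\le\delta/2$. This proves (a). ∎

### 4.4 Convergence Time and a Valid Test

In the bivariate problem, let $T_{\rm fwd}(\tau)$ and $T_{\rm rev}(\tau)$ be the least costs at which a forward and a reverse learner reach loss $\tau$.

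**Corollary.** *Under A1 and A2, for every threshold $\tau$ and every sample size,*
$$T_{\rm fwd}(\tau+\delta)\le(2nK/\delta)^C\,\big(T_{\rm rev}(\tau)+S\big).$$

**A test of direction.** To test the hypothesis that $X\to Y$ with A1 and A2, train any learner $Q$. Build its forward rival $R$ with $\delta=a/2$. Reject if $Q\ge(2/a)R$ on a held-out row. By Theorem 1(b), a true hypothesis is rejected with probability at most $a$.

**Forward regression.** Suppose the $K$ levels lie in $[0,1]$. By the chain rule and Pinsker's inequality, the means of the $r_j$ estimate the true regression functions with total mean squared error at most $(\mathcal E(Q)+\delta)/2$.

**Unknown priors.** It is enough to have $s$ candidate simulators, one of which is correct. Build $R$ from each and average the results. The average is causal, since its conditionals follow from Bayes' rule. Its loss is larger by at most $\log s$.

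### 4.5 Boundary Conditions

**(1) Shared parameters.** A1 cannot be dropped if trapdoor permutations $\pi_{pk}$ of $\{0,1\}^d$ exist. Let $X$ be uniform and $Y=(\pi_{pk}^{-1}(X),pk)$. A reverse learner reads $pk$ from one row and has zero excess.

By sampling from its conditionals, a forward learner recovers $Y$ from $X$ with probability $E\prod_jr_j(Y_j\mid X,Y_{<j},D)$. Its training table can be generated from $pk$ alone, so in polynomial time this probability is negligible. By Jensen's inequality its excess is $\omega(\log d)$.

**(2) Very large alphabets.** Viewing this $Y$ as a single variable restores A1. Under the same assumption, the dependence on $K$ in Theorem 1 therefore cannot be made polylogarithmic.

**(3) Low dimension.** Any learner can be refactorized in any order by evaluating it at all $K^n$ points and normalizing. By Jensen's inequality this does not increase the loss. For two scalars, the best costs in the two directions thus differ by a factor $O(K^2)$ at most.

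## 5 The Supporting Theorems

### 5.1 When the Asymmetry Is Strict

Fix a finitely supported noise law $\nu$ on the integers, with dyadic probabilities. Let $X$ be uniform on $\{0,1\}^d$ and $m=d^2$. Consider
$$Y=f(X)+\xi,\qquad f:\{0,1\}^d\to\{0,1\}^m,\quad\xi\sim\nu^{\otimes m}.\tag{3}$$
For a given $f$, A1 holds trivially, and the true likelihood $p$ is a forward learner with zero excess.

**Theorem 2 (Strictness).**

*(a) If one-way functions exist, there are a polynomial-time $f$ and a constant $c>0$ such that every polynomial-time reverse learner $R$ for (3) has $\log(p/R)\ge cm$ with probability $1-o(1)$, and has excess $\Omega(m)$.*

*(b) With no assumption, the same holds on average over a uniformly random $f$, given as an oracle, for reverse learners using at most $2^{d/2}$ rows and queries.*

*(c) Suppose one-way functions do not exist. Take any family of systems in which $(D,V)$ can be generated in time $\mathrm{poly}(d)$ and $K\le\mathrm{poly}(d)$, and any efficiently computable order of the variables. For each inverse polynomial $\delta$, some polynomial-time autoregressive learner in that order is within $\delta$ of the least possible loss, for infinitely many $d$.*

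In cases (a) and (b), the test of §4.4 with $Q=p$ rejects the false direction with probability tending to one.

*Proof.* (a) One-way functions yield a pseudorandom generator $f$ from $d$ to $m$ bits [19]. Let $\mu$ be the law of $\xi_1$ plus an independent fair bit. Strict concavity of entropy gives $\kappa=H(\mu)-H(\nu)>0$. Let $R_0(y\mid D)$ be the first factor of $R$.

For $\tilde Y\sim\mu^{\otimes m}$ independent of $D$, we have $E[R_0(\tilde Y\mid D)/\mu^{\otimes m}(\tilde Y)]\le1$. Markov's inequality and the law of large numbers give
$$R_0(\tilde Y\mid D)\le e^{-m(H(\mu)-\kappa/4)}$$
with probability $1-o(1)$. This event can be tested in polynomial time, using a simulated $D$. By pseudorandomness it also holds for $Y$ with probability $1-o(1)$.

Moreover $R\le R_0$, and $p(X,Y)\ge2^{-d}e^{-m(H(\nu)+\kappa/8)}$ with probability $1-o(1)$. So $\log(p/R)\ge\kappa m/2$ with probability $1-o(1)$. The negative part of $\log(p/R)$ has mean at most $E[R/p]\le1$, which gives the bound on the excess.

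(b) Replace $f(X)$ in the test row by fresh random bits. The computation of $R_0$ can notice this only if $X$ occurs among its rows or queries. After the replacement $X$ is independent of that computation, so this has probability at most $2^{1-d/2}$. The proof of (a) now applies.

(c) We use the theorem of Impagliazzo and Luby [20]. If one-way functions do not exist, then for every polynomial-time $g$ and inverse polynomial $\gamma$, some polynomial-time algorithm maps $g(\omega)$ to an $\omega'$ such that $(\omega',g(\omega))$ is within total variation $\gamma$ of $(\omega,g(\omega))$, for infinitely many $d$.

Let $g$ generate $(D,V)$ and a uniform index $j$, and output $(j,D,V_{<j})$ in the chosen order. Repeated inversion estimates the posterior law $p_j^*$ of the next symbol with mean total variation error at most $2\gamma$. Mix the estimate with weight $\eta\le1/2$ on the uniform law, and call the result $r_j$.

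Mixing $p_j^*$ itself would cost at most $2\eta$ in log loss, and the logarithm is $K/\eta$-Lipschitz above $\eta/K$. Hence
$$\sum_jE\,\mathrm{KL}(p_j^*\,\|\,r_j)\le n(2\eta+2K\gamma/\eta).$$
Choose $\eta$ and then $\gamma$ to make this at most $\delta$. The product of the $p_j^*$ has loss $H(V\mid D)$, the least possible. ∎

### 5.2 Graphs of Arbitrary Depth

**Theorem 3 (Depth tradeoff).** *Let $Q$ have cost $T$, and let $0<\delta<1$.*

*(a) Under A1 and A2, for each integer $1\le k\le L$ there is a causal learner of cost $(2nK/\delta)^{O(k)}(T+S)$ with excess at most $\lceil L/k\rceil\,\mathcal E(Q)+\delta$.*

*(b) Suppose instead that $Q$ has excess at most $\varepsilon$ at every fixed $\theta$ in a product set $\Theta_0\times\prod_j\Theta_j$. Suppose we can simulate, at cost $S$, with one fixed member of each $\Theta_j$, $j\notin B_0$. Then a single causal learner of cost $(2nK/\delta)^{O(1)}(T+S)$ has excess at most $n\varepsilon+\delta$ at every such $\theta$.*

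*Reading the bound.* If a system can be learned to any inverse-polynomial excess in polynomial time, then it can be learned to that standard in causal order, whatever its depth. Part (b) shows that this conclusion needs no prior.

*Proof.* *Step 1 (Discard later layers).* Fix $b$ and an integer $s$. Given $(D^b,v^b)$, simulate fresh mechanisms for all later variables, obtaining a full table $D'$ and row $V'$. Rerun each later mechanism $j$ another $s$ times on its input in $V'$. Let $c_j$ count the runs that return $V_j'$, and define
$$Q^{[b]}(v^b\mid D^b)=Q(V'\mid D')\prod_{j\text{ later}}\frac{s+1}{c_j+1}.$$

Let $p_j$ be the probability of $V'_j$ under its simulated mechanism. Conditionally on the simulation, the $c_j$ are independent binomials. They satisfy
$$E\,\frac{s+1}{c_j+1}=\frac{1-(1-p_j)^{s+1}}{p_j}\le\frac1{p_j},\qquad E\log\frac{c_j+1}{s+1}\le\log p_j+\frac1{sp_j}.$$

The first bound gives $EQ^{[b]}(v^b\mid D^b)\le E\sum_yQ(v^b,y\mid D')$, so $Q^{[b]}$ is a learner. On real input, A1 makes $(D',V')$ distributed as $(D,V)$. Also $E[-\log p_j]=H(V_j\mid V_{<j},\theta)$ and $E[1/p_j]\le K$. The second bound therefore gives
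$$\mathcal E(Q^{[b]})\le\mathcal E(Q)+nK/s.\tag{4}$$

*Step 2 (Part (a)).* Split the layers into $\lceil L/k\rceil$ consecutive groups of at most $k$ layers. Take $s=\lceil2nKL/\delta\rceil$. For a group ending at layer $b$, apply Theorem 1 to $Q^{[b]}$ with error $\delta/(2L)$, treating everything before the group as the source.

The source factor has nonnegative excess. So the conditionals of the group have total excess at most $\mathcal E(Q)+\delta/L$. For the first group this bound also covers the source factor. Keep that factor and the conditionals of all the groups.

*Step 3 (Part (b)).* Make each non-source variable its own layer, and simulate with the fixed members. The spliced data come from another point of the product set. So (4) holds at each $\theta$, with $\varepsilon$ in place of $\mathcal E(Q)$.

Let $R_0=Q^{[0]}$. Let $r_j(\cdot\mid v_{<j},D)$ be proportional to the learner from Step 1 that ends at variable $j$, and uniform if all its values vanish. The normalizer is a learner for $V_{<j}$ and so has nonnegative excess. Each of the at most $n$ factors thus has excess at most $\varepsilon+nK/s$. Take $s=\lceil n^2K/\delta\rceil$. ∎

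### 5.3 The Dependence on Depth Is Necessary

Call a causal learner *black-box* if, besides reading its input, it reaches the system and $Q$ only through three kinds of call. It may draw a fresh mechanism, run a mechanism it has drawn on any input, or evaluate $Q$ on any table and row. Its computation is otherwise unlimited. The conversions in Theorems 1 and 3(a) are black-box.

**Theorem 4 (Lower bound).** *Let $L$ be large and $J$ even, with $\log L\le J\le L$. There is a random pair, consisting of a binary system of depth $L$ satisfying A1 and a learner $Q$, with $n=O(L)$ and $N=O(L\log L)$, such that:*

- *$Q$ has mean excess $O(J^2\log^2L)$;*
- *every black-box causal learner making at most $1.1^J$ calls per conditional has mean excess at least $L/20$.*

*Reading the bound.* With $J\approx\log^2L$, polynomially many calls must lose a factor $\Omega(L/\log^6L)$, which nearly matches Theorem 3. With $J$ a small multiple of $\sqrt L/\log L$, matching the loss of $Q$ takes $\exp(\Omega(\sqrt L/\log L))$ calls.

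*Proof.* *Step 1 (The system).* Put $s=8L$. With probability $1/2$ the source is uniform on $s$ *reference* values. Otherwise it is uniform on $2^L$ *ordinary* values. It is encoded in $L+1$ bits.

Number the remaining bits $j=1,\dots,L$, one per layer, and let $v_{<j}$ include the source. Set $V_j=f(j,\theta_j,V_{<j})$, where $f$ is a uniformly random Boolean function and the keys $\theta_j$ are uniform in $\{0,1\}^L$.

Take $N=\lceil2s\log(sL)\rceil$. Then all $s$ true reference rows appear in $D$ except with probability at most $1/L$. Let $\mathcal G$ be the event that, for every $j$, each key other than $\theta_j$ gives the wrong bit $j$ on at least $s/4$ true reference rows. Hoeffding's inequality gives $P(\mathcal G^c)\le L2^Le^{-s/8}=L(2/e)^L$.

*Step 2 (The learner).* From its input table, $Q$ takes the first row with each reference value. It decodes $\theta'_j$ as the first key consistent with bit $j$ of these rows. If this is impossible, $Q$ returns $2^{-n}$.

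Give each *node* $(\theta'_{\le j},v_{<j})$ an independent *level* $\lambda$, uniform in $\{1,\dots,J\}$ and fixed once and for all. An ordinary row $v$ has an *error* at this node if $v_j\ne f(j,\theta_j',v_{<j})$. Put $w=\lceil J\log(3L)\rceil$. The row is *accepted* if each of its errors is followed by fewer than $w\lambda$ further errors, where $\lambda$ is that error's level.

Define $q(v)=P(V^0=v^0)$ on the selected reference rows, $q(v)=P(V^0=v^0)(L+1)^{-Jw}$ on accepted ordinary rows, and $q(v)=0$ elsewhere. An accepted row has at most $Jw$ errors, and a row is determined by its source and its error positions. Hence $\sum_vq(v)\le1$. Let $Q=(q+2^{-n})/2$.

On real data the decoding is correct with probability $1-O(1/L)$, and then the test row has no errors. The loss is always $O(L)$. So the mean excess is $O(Jw\log L)=O(J^2\log^2L)$.

*Step 3 (High levels cannot be probed).* Consider an algorithm making $t_0\le1.1^J$ calls, and condition on everything except the levels. The errors $(\theta'_{\le j},v_{\le j})$ form a forest under extension of prefixes.

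Answer each acceptance query as follows. List the row's errors from last to first as $e_0,e_1,\dots$. For $t=0,1,\dots$, ask whether $\lambda(e_t)=h$, for $h=1,\dots,\lfloor t/w\rfloor$ in order. Stop and reject at the first "yes", and accept if there is none. A question asked for the first time has answer "yes" with conditional probability at least $1/J$.

Let $A_h$ be the set of errors that are ever asked question $h$. Call an element of $A_h$ a *tip* if it has no proper descendant in $A_h$. Let $a_h$ count the tips. Each call asks along one path, so $a_1\le t_0$. We claim that $Ea_{h+1}\le\frac23Ea_h$.

Partition $A_h$ into chains as its elements arrive, before their answers are seen. A new element comparable with a current tip joins the chain of one such tip. Otherwise it starts a new chain. The chains always correspond one-to-one with the tips.

Call a chain *lucky* if it contains elements at $w$ consecutive depths that all answered "no" to question $h$. A chain has at most one element at each depth, and there are at most $L$ depths. So each chain, once started, becomes lucky with probability at most $L(1-1/J)^w\le1/3$.

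Every tip $e$ of $A_{h+1}$ has $w$ consecutive descendants that answered "no" to question $h$, namely the $w$ errors examined just before it in the query that asked it question $h+1$. So at least one tip of $A_h$ lies below $e$. If exactly one does, these $w$ errors all belong to that tip's chain, which is lucky. Different tips of $A_{h+1}$ have disjoint descendants. Therefore
$$2a_{h+1}\le a_h+\#\{\text{lucky chains}\},$$
and the claim follows. In particular, a question with $h>J/2$ is asked with probability at most $t_0(2/3)^{J/2}\le0.9^J=o(1)$.

*Step 4 (Each bit is hard to predict).* Fix $j$. With probability $1/2-o(1)$, the test source is ordinary and absent from $D$. Work on this event. Let $\lambda^*$ be the level of the node $(\theta_{\le j},V_{<j})$. Compare the computation of $r_j(\cdot\mid V_{<j},D)$ with an *ideal* run that differs in three ways:

1. It stops with a fixed output if it draws the key $\theta_j$ for mechanism $j$.
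2. When decoding bit $j$, $Q$ skips the key $\theta_j$ unless $\theta'_{<j}=\theta_{<j}$.
3. $Q$ never records an error at the node $(\theta_{\le j},V_{<j})$.

The ideal run never reads $V_j$ or $\lambda^*$. Nor does it read $f(j,\theta_j,\cdot)$ at any reference prefix other than the $s$ true ones.

The first change matters with probability at most $t_02^{-L}$.

For the second, suppose $\mathcal G$ holds and $\theta'_{<j}\ne\theta_{<j}$. At the first differing key, at least $s/4$ selected reference rows depart from the true rows. The key $\theta_j$ can then match only by agreeing with $s/4$ unread random bits. So this change matters with probability at most $P(\mathcal G^c)+t_02^{-s/4}$.

For the third, note that no error precedes the node in question, so the counts attached to other errors are unaffected. The change matters only if that node answers "yes". When $\lambda^*>J/2$, this has probability $o(1)$ by Step 3.

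Thus, when $\lambda^*>J/2$, the two runs agree outside an event of probability $o(1)$. The symbol preferred by the ideal run is independent of $(V_j,\lambda^*)$. So the real run prefers the wrong symbol with probability at least $1/8-o(1)$, and each such mistake costs at least $\log2$. All this loss is excess, because $V_j$ is determined by $\theta$ and $V_{<j}$. Since $(\log2)/8>1/20$, summing over $j$ completes the proof. ∎

## 6 Discussion

### 6.1 What the Results Mean

For a cause–effect pair with independent mechanisms, and up to polynomial factors, the race has two possible outcomes. The directions tie, or the causal direction wins. A decisive win for one direction is therefore evidence against the other, and a tie is evidence for neither. The source of the asymmetry is that effects can be resimulated from their causes. The shape of the noise plays no part.

### 6.2 Limitations

**(1) Best learners.** We compare the best algorithms in each order. We make no claim about gradient descent on a fixed architecture, and we report no experiments.

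**(2) Overhead.** The polynomial in Theorem 1 is large, and the causal learner repeats its simulations for each prediction. A constant-factor gap in training time is not evidence under this theorem.

**(3) Independence by coordinate.** A1 excludes unknown features shared between effect coordinates. It also excludes time series that reuse one unknown mechanism. §4.5 shows that some restriction of this kind is needed.

**(4) What rejection shows.** The test rejects a direction together with its assumptions. It does not establish the opposite direction, since hidden confounding may be responsible.

## 7 Conclusion

Under independent mechanisms, whatever likelihood can be learned efficiently and accurately can also be learned efficiently in causal order. For cause–effect pairs and graphs of bounded depth, this holds at every loss threshold and from the same data. If one-way functions exist, the reverse order has no such property. Learning time is in this sense a sound one-sided signal of causal direction.
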